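# The consistency–robustness frontier for battery optimization with calendar aging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how robust a battery controller can be if it must always earn a $1/(1+\epsilon)$ fraction of the revenue of untrusted advice. We use the model of Umenberger and Osguthorpe Rasmussen, with reward per unit of degradation in $[l,u]$, $l>0$. We determine the exact consistency–robustness frontier for guarantees that are asymptotic in the horizon and hold for every maximum degradation rate. The algorithms attaining it assume that spare capacity can be spent at the floor rate $l$. For deterministic algorithms, the frontier has a phase transition. If calendar aging alone uses a fraction $\delta<1$ of the battery over the horizon, the optimal robustness is of order $\log(u/l)$, $\sqrt{u/l}$ or $u/l$ according as $\epsilon$ is above, at or below $\delta/(1-\delta)$. For randomized algorithms facing an oblivious adversary, the frontier does not depend on calendar aging at all.

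## I. Introduction

A battery energy storage system (BESS) ages even when idle. Capacity that an operator holds back as insurance against a bad forecast may therefore be gone before it is needed. Umenberger and Osguthorpe Rasmussen [1] added this effect, calendar aging, to online resource allocation. They proposed a learning-augmented algorithm that stays as close as it can to a robust policy, subject to constraints designed to keep its reward within a factor $1+\epsilon$ of the advice. They describe it as the most robust consistent algorithm possible. However, they give no bound on its robustness, or on the robustness available to other consistent algorithms. To our knowledge, the latter has remained unknown.

### A. Contributions

Let $\theta=u/l$, and let $\delta$ be the fraction of the battery that calendar aging alone would use over the horizon. All guarantees are asymptotic in the horizon. Our algorithms need Assumption 3 when $\delta<1$, and the matching lower bounds need the maximum degradation rate to be large.

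1. We characterize the consistency–robustness pairs attainable by deterministic algorithms, for every $\theta>1$ and $\delta\in(0,1]$ (Theorem 1).
2. For $\delta<1$, we show that the optimal robustness jumps from logarithmic to linear in $\theta$ at $\epsilon=\delta/(1-\delta)$, and we find the leading constants (Corollary 1). For $\delta=1$, where the competitive ratio in [1, Theorem 2] is infinite, we give the frontier in closed form (Corollary 2).
3. For small $\epsilon$, we extend the linear lower bound to every fixed maximum rate (Proposition 1). We also show that the algorithm of [1] does not attain the frontier (Example 1).
4. We characterize the pairs attainable by randomized algorithms against an oblivious adversary. A single random draw removes the dependence on $\delta$ (Theorem 2).

### B. Organization

§II states the model and §III discusses earlier work. §IV treats deterministic algorithms and §V treats randomized ones. The longer proofs are in the appendices.

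## II. Preliminaries

### A. Online resource allocation problem

An agent has $B=\rho T$ units of resource (state of health) and $T$ rounds. In round $t$ it sees a request $(f_t,b_t,\mathcal X_t)$ and selects an action $x\in\mathcal X_t$ that it can afford. The action earns $f_t(x)$ and consumes $b_t(x)$. The set of outcomes $(b_t(x),f_t(x))$ is compact but need not be convex.

**Assumption 1 (Calendar aging).** Every action has $\underline b\le b_t(x)\le\bar b$, where $0<\underline b\le\rho<\bar b$. An idle action with consumption $\underline b$ always exists. The agent must act in every round until less than $\underline b$ remains, at which point it is *retired*.

**Assumption 2 (Bounded rates).** Every action has $l\,b_t(x)\le f_t(x)\le u\,b_t(x)$, for known $0<l<u$.

This is the setting of [1, §V], with a remainder below $\underline b$ counted as depletion. A *schedule* is a sequence of actions obeying these rules, and OPT is the largest reward of a schedule.

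In each round the agent also receives an advised opportunity cost $\mu_t\ge0$. The advice has its own copy of the resource and plays an affordable maximizer of $f_t-\mu_tb_t$. Its total reward is ADV.

**Assumption 3 (Floor sales).** For every action $x$ there is an action $x'$ with $b_t(x')=\bar b$ and $f_t(x')\ge f_t(x)+l(\bar b-b_t(x))$.

Assumption 3 lets the agent use up spare capacity before the horizon. The endgame analysis in [1] similarly takes a rate-$\bar b$ action to be available. Our lower-bound instances satisfy Assumption 3, so the lower bounds hold whether or not it is imposed.

### B. Normalization

Define
$$\theta=u/l,\qquad K=\theta-1,\qquad \delta=\underline b/\rho\in(0,1],\qquad \kappa=\bar b/\rho>1 .$$
We measure resource in units of $B$ and reward in units of $lB$. The initial resource is then $1$, idling consumes $a=\delta/T$, and no action consumes more than $\kappa/T$. Moreover, $b\le f\le\theta b$. We call $b-a$ the *optional consumption* of an action.

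### C. Measures of performance

**Definition 1.** An algorithm with reward ALG *attains* $(C,R)$ if there is a sequence $\eta_T\to0$ such that
$$C\cdot\mathbb E[\mathrm{ALG}]\ge \mathrm{ADV}-\eta_T,\qquad R\cdot\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}-\eta_T$$
for every fixed sequence of requests and advice. Here $C=1+\epsilon$ is the *consistency* and $R$ is the *robustness*.

Robustness $R$ implies consistency $R$, and robustness $\theta$ follows from simply using up the resource. We therefore take $1<C\le R\le\theta$. Consistency is required in [1] with no additive term. Our lower bounds cover that requirement, while our algorithms have $\eta_T=O(T^{-1/2})$.

## III. Related work

### A. Degradation-aware BESS optimization

Aging-aware operation is surveyed in [2]. The worst-case analysis in [1] extends the dual mirror descent method of Balseiro, Lu and Mirrokni [3]. It gives competitive ratio $(\kappa-\delta)/(1-\delta)$ for an algorithm that uses no advice.

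### B. Online trading and knapsack problems

Without aging, our problem is a rate-limited form of one-way trading. El-Yaniv, Fiat, Karp and Turpin [4] showed that one-way trading has competitive ratio $\Theta(\log\theta)$ and that randomization does not improve it. For an indivisible asset, the deterministic ratio is $\sqrt\theta$. We borrow their rising price sequences and the selling rate that such sequences force. Deterministic and random threshold rules for online knapsack are due to Zhou, Chakrabarty and Lukose [5], and both of our algorithms build on these rules.

### C. Learning-augmented algorithms

The closest exact result is that of Sun, Lee, Hajiesmaili, Wierman and Tsang [6]. They found the frontier for one-way trading without aging or rate limits, given an initial prediction of the maximum price. Their frontier is the first inequality of our condition $(F_z)$ at $z=1$. For an indivisible asset they obtained $CR\ge\theta$.

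Daneshvaramoli et al. [7] give near-optimal tradeoffs for knapsack with a predicted critical value. Blackbox advice is used for conversion with switching costs in [8], and an optimal tradeoff for a covering problem appears in [9]. In none of these problems does the resource decay, and decay is what causes the phase transition below.

## IV. Deterministic algorithms

### A. Additional notation

For $W\ge1$ define
$$X(W)=\int_1^W\max\Big\{\frac1{Rw-1},\frac1K\Big\}\,dw,\qquad 
Y(W)=\int_1^W\max\Big\{X'(w),\frac{C-1}{(Cw-1)^2}\Big\}\,dw,$$
and set $X=Y=0$ below $1$. Both functions are concave and strictly increasing on $[1,\infty)$.

Informally, $X(W)$ is the resource that an adversary can make the agent spend in raising its secured reward from $1$ to $W$ while the advice idles. $Y(W)$ is the same quantity when the advice may also spend. For $z\in[0,1]$ consider the condition
$$X\Big(\frac{1+Kz}{C}\Big)\le z\qquad\text{and}\qquad Y\Big(\frac{1+Kz}{R}\Big)\le z.\tag{$F_z$}$$

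The function $Y$ is explicit. Let $\varphi(v)=(v-1)/(Cv-1)$, so that $\varphi'(v)=(C-1)/(Cv-1)^2$. The concave quadratic $(C-1)(Rw-1)-(Cw-1)^2$ is nonnegative at $w=1$. Let $w^\circ\ge1$ be its larger root. For $1\le W\le\theta/R$ and $v=\min\{W,w^\circ\}$,
$$Y(W)=\varphi(v)+X(W)-X(v)=\frac1C-\frac{C-1}{C(Cv-1)}+\frac1R\ln\frac{RW-1}{Rv-1}.\tag{1}$$

### B. The frontier

**Theorem 1 (Deterministic frontier).** Fix $\delta\in(0,1]$ and $1<C\le R\le\theta$, under Assumptions 1 and 2.

(a) Suppose that $(F_z)$ holds for all $z\in[1-\delta,1]$, and that either Assumption 3 holds or $\delta=1$. Then Algorithm 1 below attains $(C,R)$ for every $\kappa>1$.

(b) Suppose that $(F_z)$ fails for some $z\in[1-\delta,1]$. Then, for all sufficiently large $\kappa$, no deterministic algorithm attains $(C,R)$, even on linear requests.

The proof is in Appendix I. To see where $(F_z)$ comes from, suppose that the agent has been made to spend $z\ge1-\delta$ on optional consumption. The adversary can now wait until calendar aging retires the battery, and then offer the best possible rate. A schedule that has only idled still holds $z$, and it earns about $1+Kz$ in total. This schedule may be the advice or the offline optimum, which gives the two inequalities. Part (a) shows that no other strategy does more harm.

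### C. A phase transition

Condition $(F_z)$ becomes weaker as $R$ grows, and it holds at $R=\theta$. Let $R^*$ be the least $R\in[C,\theta]$ for which it holds on all of $[1-\delta,1]$. By Theorem 1, under the assumptions of part (a), this is the best robustness that $C$-consistent deterministic algorithms can guarantee for every $\kappa$.

**Corollary 1.** Fix $C=1+\epsilon>1$ and $\delta\in(0,1)$. As $\theta\to\infty$,
$$R^*\sim\begin{cases}\dfrac{\ln\theta}{1-\delta-1/C}&\text{if }\epsilon>\dfrac{\delta}{1-\delta},\\[3mm]
\sqrt{\dfrac{\theta}{e\delta}}&\text{if }\epsilon=\dfrac{\delta}{1-\delta},\\[3mm]
\theta\cdot\displaystyle\max_{1-\delta\le z\le1/C}\frac{z(1-Cz)}{1-z}&\text{if }\epsilon<\dfrac{\delta}{1-\delta}.\end{cases}$$

*Proof.* Put $M=1-\delta$. The three cases are $CM>1$, $CM=1$ and $CM<1$. For $R\ge2$,
$$X\big((1+Kz)/C\big)\le X(\theta/R)+z/C\le(\ln\theta)/R+z/C.$$
So the first inequality of $(F_z)$ holds on $[M,1]$ once $R\ge\ln\theta/(M-M/C)$. Since $M-M/C\ge M-1/C$, it suffices to locate the threshold for the second inequality. We use (1), the fact that $w^\circ\sim(C-1)R/C^2$ as $R\to\infty$, and a constant $\gamma>0$.

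If $CM>1$, take $R=\gamma\ln\theta$. Then $Y((1+Kz)/R)\to1/C+1/\gamma$ uniformly on $[M,1]$. The threshold is $\gamma=1/(M-1/C)$.

If $CM=1$, take $R=\gamma\sqrt\theta$. On $[M,1]$, the derivative of $z\mapsto Y((1+Kz)/R)$ is $O(\theta^{-1/2})$, so only $z=M$ matters. With $W=(1+KM)/R$ we have $W/w^\circ\to\zeta:=1/(\gamma^2\delta)$. Hence $R\,(Y(W)-M)$ tends to $-1/\zeta$ if $\zeta\le1$, and to $\ln\zeta-1$ otherwise. The sign changes at $\zeta=e$.

If $CM<1$, take $R=\gamma\theta$ with $\gamma<1$. Then $Y((1+Kz)/R)\to\varphi(\max\{1,z/\gamma\})$ uniformly. For $z\ge1/C$ this limit is below $z$. For $z<1/C$ it is below or above $z$ according as $\gamma$ is above or below $z(1-Cz)/(1-z)$. ∎

Consider the scenario in [1] of a five-year horizon and a battery that could last fifteen years. Taking $\delta=1/3$, the transition is at $\epsilon=1/2$. At $\epsilon=0.1$, the ratio $R^*/\theta$ tends to about $0.537$, so the best guarantee is within a factor of two of the trivial one.

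**Corollary 2.** Let $\delta=1$. Then $(F_z)$ holds on $[0,1]$ if and only if
$$C(R-1)\ \ge\ K\exp\Big(\frac{R-C}{K}-1\Big).\tag{2}$$

*Proof.* The first inequality of $(F_z)$ says that $KX(W)\le CW-1$ on $[1,\theta/C]$. If $C(R-1)\ge K$, this holds because $KX'\le C$, and (2) holds because $R-C\le K$. Otherwise, the convex function $CW-1-KX(W)$ is minimized where $RW-1=K/C$. Its minimum is
$$\frac1R\Big(K+C-R-K\ln\frac{K}{C(R-1)}\Big),$$
which is nonnegative exactly when (2) holds.

It remains to deduce the second inequality from the first. With $v$ as in (1), we have $K(v-1)/(Rv-1)\le KX(v)\le Cv-1$. Therefore
$$K\big(\varphi(v)-X(v)\big)\le\frac{K(v-1)(R-C)v}{(Cv-1)(Rv-1)}\le(R-C)v .$$
By (1), $KY(W)\le CW-1+(R-C)W=RW-1$ on $[1,\theta/R]$. ∎

Setting $C=R$ removes the role of the advice. At $\delta=1$, the best deterministic competitive ratio valid for every $\kappa$ is thus $\frac12\big(1+\sqrt{1+4K/e}\big)$. Up to constants, an aging battery then behaves like the indivisible asset of [4], [6], although it can be spent in arbitrarily small amounts.

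### D. An optimal algorithm

We first reduce each request to a list of priced *slices* of resource. Let $e_t:[a,a+Q_t]\to\mathbb R$ be the upper boundary of the convex hull of the points $(b_t(x),f_t(x)-b_t(x))$. It is concave and continuous, and $0\le e_t(b)\le Kb$.

The *optional slice* $s\in[0,Q_t]$ has price $p_t(s)$, defined as $e_t'(a+s)$ clipped to $[0,K]$. The round also has a *compulsory slice* of size $a$ and price $h_t/a$, where
$$h_t=\max_{s}\{e_t(a+s)-Ks\}\in[0,Ka].$$
An action with optional consumption $y$ *uses* the compulsory slice and the slices $[0,y]$. It satisfies
$$f_t(x)-b_t(x)\le h_t+\int_0^yp_t(s)\,ds.\tag{3}$$
The slices used by the advice are called *advised*. The *gain* of a collection of slices is the integral of their prices.

A *plan* is an online rule that takes the compulsory slice and a fraction of each optional slice. It must take all optional slices of price $K$ and none of price $0$. It stops after the first round $\tau$ in which its total consumption reaches or exceeds $1$, or after $\tau=T$ if there is no such round. Its *value* is $1$ plus its gain.

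**Lemma 1.** Suppose that Assumption 3 holds or $\delta=1$. Every plan can be converted, online and deterministically, into a schedule whose reward is at least the value of the plan minus $O(T^{-1/2})$.

The proof is in Appendix I-A. Algorithm 1 divides the resource into *cells* $i\in[0,1]$. Each cell has a target, which is set at most once by the advice. All cells share a water level $w$, which is raised for robustness.

> **Algorithm 1** (Deterministic plan, executed through Lemma 1)
>
> Start with $w_0=1$ and with all cells empty and of target $0$. In each round $t$:
>
> 1. **Follow.** Place the advised optional slices in empty cells of the same total size. A slice of price $p$ gives its cell the target $v=(1+p)/C$. Take the fraction $(v-w_{t-1})_+/p$ of that slice, or none if $p=0$.
> 2. **Hedge.** Let $m_t(w)$ be the measure of cells with target at most $w$. Let $U_t(\pi)$ be the untaken optional quantity of this round with price above $\pi$. Let $w_t$ be the least $w\in[w_{t-1},\theta/R]$ such that
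> $$\int_{w_{t-1}}^{w}m_t\,dX\ \ge\ U_t(Rw-1).$$
> Take a further quantity $\int_{w_{t-1}}^{w_t}m_t\,dX$, highest prices first.
> 3. **Finish.** Take whatever remains at price $K$.

There are enough empty cells because the advice consumes at most $1$. The level $w_t$ exists because $U_t$ is nonincreasing and right-continuous, with $U_t(K)=0$. Put $\pi_t=Rw_t-1$. By the minimality of $w_t$, the quantity in step 2 is available at prices of at least $\pi_t$. After step 2, no slice with price above $\pi_t$ is left.

### E. Relationship to existing algorithms

For fixed $\kappa$ and $\delta<1$, the robust algorithm of [1] has a competitive ratio independent of $\theta$. One might hope that a consistent algorithm could inherit such a bound. For small $\epsilon$, no deterministic one can.

**Proposition 1.** Fix $\kappa>1$, $\delta\in(0,1]$ and $C>1$ with $C(1-\delta)<1-\delta/\kappa$. There is $c>0$ such that, for all large $\theta$, every deterministic algorithm attaining $(C,R)$ has $R\ge c\theta$.

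The proof is in Appendix I-E. The learning-augmented algorithm of [1] can be poor for any $\epsilon$, as the next example shows. A *linear request of price* $p\in[0,K]$ allows any consumption $b\in[a,\kappa/T]$ and pays $b+p(b-a)$.

**Example 1.** Let $\kappa\ge3$ and let $T/\kappa$ be an integer. Offer price $0$ for $2T/\kappa$ rounds and price $K$ afterwards, with $\mu_t=0$ throughout. The advice is exhausted after $T/\kappa$ rounds. Algorithm 2 of [1] then enters its no-advice endgame and plays greedily. It is retired by round $2T/\kappa$ with reward at most $1$. Idling until that round gives $\mathrm{OPT}\ge\theta(1-O(1/\kappa))$.

Uniformly over $\kappa$, that algorithm is therefore no better than $\theta$-robust, whatever $\epsilon$ and robust subroutine it uses. In contrast, $R^*<\theta$ whenever $1<C<\theta$, because (2) is strict at $R=\theta$. A remark in [1] notes that this endgame need not be greedy. Theorem 1 determines how much any such change can achieve.

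## V. Randomized algorithms

The adversary of Theorem 1 exploits its knowledge of when the battery will retire. A random threshold hides that time.

### A. A randomized algorithm

Give a slice of price $p$ the *score* $(1+p)/C$ if it is advised, and $(1+p)/R$ otherwise. Let $\lambda=1-X(\theta/R)$, which is nonnegative under $(F_1)$.

> **Algorithm 2** (Randomized plan, executed through Lemma 1)
>
> Draw one of the following plans before the first round.
>
> 1. With probability density $1/(Rw-1)$ on $w\in[1,\theta/R)$, use *plan* $w$: take every optional slice with score above $w$.
> 2. With the remaining probability $\lambda$, use the *follower*: take every advised optional slice of positive price and every optional slice of price $K$.

### B. Algorithm properties

**Theorem 2 (Randomized frontier).** Fix $\delta\in(0,1]$ and $1<C\le R\le\theta$, under Assumptions 1 and 2 and with an oblivious adversary.

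(a) Suppose that $(F_1)$ holds, and that either Assumption 3 holds or $\delta=1$. Then Algorithm 2 attains $(C,R)$ for every $\kappa>1$.

(b) Suppose that $(F_1)$ fails. Then, for all sufficiently large $\kappa$, no randomized algorithm attains $(C,R)$.

The proof is in Appendix II. Condition $(F_1)$ does not involve $\delta$. The first case in the proof of Corollary 1, with $M=1$, shows that the optimal randomized robustness is asymptotic to $(1+1/\epsilon)\ln\theta$. Below the transition, randomization thus improves the robustness from linear to logarithmic in $\theta$.

## VI. Conclusions

We have found the exact price of consistency in the model of [1], for asymptotic guarantees that are uniform in the maximum degradation rate and with floor sales available. Deterministic control has a sharp threshold at $\epsilon=\delta/(1-\delta)$, while randomized control against an oblivious adversary is unaffected by aging. We have not determined the exact frontier for a fixed $\kappa$, or for $\delta<1$ without floor sales. Like [1], we do not model state of charge carried between rounds.

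## Appendix I. Proofs for deterministic algorithms

### A. Proof of Lemma 1

Suppose that the plan takes optional quantity $q_t$ in round $t$. Prices are nonincreasing in $s$, and the plan takes all slices of price $K$ and none of price $0$. Hence its gain in this round is at most
$$h_t+\int_0^{q_t}p_t=e_t(a+q_t).$$
The point $o_t=(a+q_t,\,e_t(a+q_t))$ lies in the convex hull of the outcomes $(b,f-b)$.

We round these points by Blackwell's rule [10]. Let $D_{t-1}=\sum_{s<t}(\hat o_s-o_s)$, and select an action whose outcome $\hat o_t$ minimizes $\langle D_{t-1},\hat o_t\rangle$. Then $\langle D_{t-1},\hat o_t-o_t\rangle\le0$, so $\|D_t\|^2\le\|D_{t-1}\|^2+O(T^{-2})$. Thus $\|D_t\|=O(T^{-1/2})$ for all $t\le\tau$. After round $\tau$, select the idle action.

Execute the selected actions, with two exceptions.

- If a selected action is unaffordable, idle from then on. The plan consumes at most $1+\kappa/T$. So the selections dropped up to round $\tau$ have total consumption $O(T^{-1/2})$, and their total $f-b$ is at most $K$ times that.
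- If the remaining resource is at least $\kappa/T$ times the number of remaining rounds, including the current one, replace the selection by the action $x'$ of Assumption 3. This does not decrease $f-b$.

The condition in the second exception is false in round 1, and once true it stays true. If it becomes true, then less than $\kappa/T$ is left at the end, because it was false one round earlier. If it never becomes true, less than $\kappa/T$ is also left. When $\delta=1$ it never becomes true, so Assumption 3 is not used.

Total consumption is therefore at least $1-\kappa/T$. The total of $f-b$ is at least the gain of the plan minus $O(T^{-1/2})$. Adding the two proves the lemma. ∎

### B. The cost of one jump

**Lemma 2.** The function
$$g(v)=\int_1^v\max\Big\{\frac1{Cv-1},\frac1{Rw-1}\Big\}\,dw$$
is nondecreasing on $[1,\infty)$ and satisfies $g\le Y$.

*Proof.* For $v\le R/C$ we have $g=\varphi$, so $0\le g'\le Y'$. For $v>R/C$, splitting the integral at $w=Cv/R$ gives
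$$g(v)=\frac1R\ln\frac{Cv-1}{R-1}+\frac{(1-C/R)v}{Cv-1},\qquad g'(v)=\frac{C^2v-R}{R(Cv-1)^2}\ge0 .$$
The identity $R(Cv-1)^2-(C^2v-R)(Rv-1)=v(R-C)^2$ shows that $g'(v)\le1/(Rv-1)\le Y'(v)$. Finally, $g(1)=Y(1)=0$. ∎

### C. Proof of Theorem 1(a)

By Lemma 1, it suffices to show that the value of the plan is at least $\mathrm{OPT}/R$ and at least $\mathrm{ADV}/C$. All sums below run over $t\le\tau$.

*1) Accounting.* Let $q^F,q^H,q^K$ be the total quantities taken in steps 1, 2 and 3, and let $q$ be their sum. Let $A^F$ be the gain from step 1, and put
$$A^H=\sum_t\int_{w_{t-1}}^{w_t}m_t(w)\,dw,\qquad H=\sum_th_t .$$
Let $S\ge0$ be the integral of $p-\pi_t$ over everything taken in step 2. On $[w_{t-1},w_t]$ we have $X'\ge1/\pi_t$, so step 2 gains at least $A^H+S$. The plan therefore has value at least $V+H$, where
$$V=1+A^F+A^H+S+Kq^K .$$

Define the *level* of a cell as the larger of its target and the water level. All levels start at $1$. Their integral rises by $A^F$ through step 1 and by $A^H$ through step 2. If $v_i$ is the final target of cell $i$ and $W_i=\max\{w_\tau,v_i\}$, then
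$$\int_0^1W_i\,di=1+A^F+A^H.\tag{4}$$
Note also that step 1 never takes more than a fraction $1/C$ of a slice, because $\varphi\le1/C$ on $[1,\infty)$.

*2) Bounds on consumption.* Charge the quantity $dX$ to each cell as it rises with the water. Charge $(v-w')/(Cv-1)$ to a cell that jumps from level $w'$ to target $v$ in step 1. These charges total $q^F+q^H$.

A cell that never jumps is charged $X(W_i)\le Y(W_i)$. A cell that jumps does so once, from a level $w'\le\theta/R$. By Lemma 2 its charge is
$$X(w')+\frac{v_i-w'}{Cv_i-1}+X(W_i)-X(v_i)\le g(v_i)+Y(W_i)-Y(v_i)\le Y(W_i).$$
Jensen's inequality, (4) and $Y'\ge1/K$ now give
$$q\le Y(1+A^F+A^H)+q^K\le Y(V).\tag{5}$$
Since $0\le m_t\le1$ and $X'$ is nonincreasing, we also have $q^H\le X(1+A^H)$. Using $X'\ge1/K$,
$$q\le X(\tilde V),\qquad\text{where }\tilde V=1+A^H+K(q^F+q^K).\tag{6}$$

*3) Bounds on gains up to round $\tau$.* Let $G$ be the gain of the optional slices that a given schedule uses up to round $\tau$. Their total size is at most $1$, so
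$$1+G\le Rw_\tau+\sum_t\int_0^{Q_t}(p_t-\pi_\tau)_+ .$$
Because $\pi_\tau\ge\pi_t$, the plan has taken in full every slice that contributes to this integral. The part taken in step 1 from the slice in cell $i$ contributes at most $(Cv_i-Rw_\tau)_+/C\le(v_i-w_\tau)_+$. The parts taken in steps 2 and 3 contribute at most $S+Kq^K$. By (4),
$$1+G\le Rw_\tau+(V-w_\tau)\le RV.\tag{7}$$
For the advice, each filled cell has $1+p=Cv_i\le CW_i$, and each empty cell has $1\le CW_i$. Hence
$$1+G^{\rm ADV}\le CV.\tag{8}$$

*4) Combining the bounds.* If a schedule takes no action after round $\tau$, then by (3) its reward is at most $1+H+G$. In this case (7) gives the required bound for OPT, and (8) gives it for ADV.

Now consider a schedule that does act after round $\tau$. Then $\tau<T$, so the plan has consumed at least $1$. Thus $q\ge z$, where $z=1-a\tau\in[1-\delta,1]$. By (5), (6), $(F_z)$ and strict monotonicity,
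$$RV\ge1+Kz,\qquad C\tilde V\ge1+Kz.\tag{9}$$
Let $y$ be the schedule's optional consumption up to round $\tau$. It has $z-y$ left at that point, so its reward is at most
$$1+H+G+K(z-y).\tag{10}$$
Since $G\le Ky$, (9) shows that (10) is at most $R(V+H)$. This proves robustness.

If the schedule is the advice, the bound $1/C$ on the fractions in step 1 gives $C(Kq^F-A^F)\le Ky-G^{\rm ADV}$. Therefore
$$CV\ge C\tilde V-C(Kq^F-A^F)\ge1+G^{\rm ADV}+K(z-y).$$
So (10) is at most $C(V+H)$, which proves consistency. ∎

### D. Proof of Theorem 1(b)

We use only linear requests, which satisfy Assumptions 1–3. Here the gain of a schedule is the sum over rounds of price times optional consumption, and its reward is at most $1$ plus its gain. The adversary makes the advice idle by choosing $\mu_t>u$, and makes it run at full rate by choosing $\mu_t=0$.

By hypothesis, $Z((1+Kz)/c)>z$ for $(Z,c)=(X,C)$ or $(Z,c)=(Y,R)$. By continuity we may assume $1-\delta<z<1$. Fix $W$ with $1<W<(1+Kz)/c$ and $Z(W)>z$.

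*1) The ramp.* We choose levels $1=w_0<\dots<w_n=W$ and prices $0<p_1\le\dots\le p_n\le K$ such that
$$\sum_{j=1}^n\frac{w_j-w_{j-1}}{p_j}>z.\tag{11}$$

- If $Z=X$, take a fine partition and $p_j=\min\{Rw_j-1,K\}$. The sum is a Riemann sum for $X(W)$.
- If $Z=Y$, then $W<\theta/R$. Let $v=\min\{W,w^\circ\}$. If $v>1$, begin with a special step $w_1=v$, $p_1=Cv-1$. Partition $[v,W]$ finely, with $p_j=Rw_j-1$. By (1), the sum approximates $Y(W)$.

A *block* consists of $\lceil T/(\kappa-\delta)\rceil$ rounds, which is long enough to exhaust the resource at full rate. The *ramp* consists of $n$ blocks at prices $p_1,\dots,p_n$. The advice runs at full rate in the block of the special step, if there is one. It idles in all other blocks.

Suppose that $(C,R)$ is attained for arbitrarily large $\kappa$. For each such $\kappa$, take $T\ge\kappa^2$ with $\eta_T\le1/\kappa$. Below, $o(1)$ refers to $\kappa\to\infty$ with the levels and prices fixed. The ramp lasts $o(T)$ rounds and causes $o(1)$ calendar aging.

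*2) Forced progress.* Suppose that $p_j<K$ and that the input begins with the first $j$ blocks. We claim that, at the end of block $j$, the algorithm has
$$1+\text{gain}\ge w_j-o(1).\tag{12}$$
Indeed, the input might continue at price $0$, so that no further gain is possible. For the special step, $\mathrm{ADV}\ge Cw_1-o(1)$ and consistency gives (12). For any other step, spending everything in block $j$ shows that $\mathrm{OPT}\ge Rw_j-o(1)$, and robustness gives (12).

*3) The hard input.* Present the ramp, but abandon it as soon as the algorithm's optional consumption reaches $z$. Then offer price $0$ through round $t_0=\lceil(1-z)/a\rceil$, and price $K$ afterwards. After the ramp, the advice idles through round $t_0$ and then runs at full rate. The algorithm is deterministic, so this is a fixed input. Since $t_0/T\to(1-z)/\delta\in(0,1)$, the ramp ends before $t_0$ and a whole block fits after it.

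The schedule that idles through $t_0$ and then runs at full rate earns $1+Kz-o(1)$. When $Z=X$, this schedule is the advice. In both cases, therefore, the algorithm must earn at least $(1+Kz)/c-o(1)$, which exceeds $W$ for large $\kappa$.

Its optional consumption at positive prices is at most $z+o(1)$. If it acts after $t_0$, this holds because aging has used $at_0\ge1-z$. Otherwise it holds because of the rule for abandoning the ramp.

On the other hand, for each $j$, the quantity $1+\text{gain}$ climbs from $w_{j-1}$ to $w_j-o(1)$ at prices no greater than $p_j$:

- If $p_j=K$, there is nothing to prove.
- If $p_j<K$ and block $j$ was completed, this follows from (12).
- If the ramp was abandoned before block $j$ ended, the algorithm is retired by round $t_0$. All of its gain then comes from prices at most $p_j$.

The optional consumption at positive prices is thus at least the left side of (11) minus $o(1)$. For large $\kappa$ this is a contradiction. ∎

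### E. Proof of Proposition 1

Put $\sigma=1-\delta/\kappa$. Choose $z\in(1-\delta,\sigma/C)$ and $p>0$ with $\sigma/C-1/p>z$. Neither depends on $\theta$. Take $\theta\ge1+p$, and let $o(1)$ refer to $T\to\infty$.

Offer price $p$ for $\lceil T/\kappa\rceil$ rounds, with the advice at full rate. The advice earns $1+p\sigma-o(1)$. The input might continue at price $0$, so consistency forces the algorithm's optional consumption in these rounds to be at least $\sigma/C-1/p-o(1)>z$.

Switch to price $0$ as soon as that consumption reaches $z$, and to price $K$ after round $t_0=\lceil(1-z)/a\rceil$. The algorithm is retired by then, with reward at most $1+p$. Idling through $t_0$ and then running at full rate gives
$$\mathrm{OPT}\ge K\sigma\min\Big\{z,\ \kappa\Big(1-\frac{1-z}{\delta}\Big)\Big\}-o(1).$$
The minimum is positive and does not depend on $\theta$. ∎

## Appendix II. Proofs for randomized algorithms

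### A. Proof of Theorem 2(a)

Fix the input. In this proof, slices include compulsory ones. A compulsory slice is advised if the advice is still in service in that round.

*1) Bounding the benchmarks.* For $1\le w<\theta/R$, let $N(w)$ be the quantity of slices with score above $w$ that plan $w$ takes. For $w\ge\theta/R$, let $N(w)$ be the total quantity of slices with score above $w$. All of the latter are advised.

We claim that no schedule uses more than $N(w)$ of the slices with score above $w$. This is clear for $w\ge\theta/R$. It is also clear if the schedule takes no action after plan $w$ stops. In the remaining case, let $d$ be the quantity of compulsory slices with score at most $w$ up to that stop. The plan stopped early, so $N(w)+d\ge1$. The schedule has also used these compulsory slices, so it has at most $1-d\le N(w)$ available for the others.

The integral of the score over the slices of any schedule is therefore at most $1+\int_1^\infty N$. By (3), the reward of the schedule is at most the integral of $1+p$ over its slices. Hence
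$$\max\Big\{\frac{\mathrm{OPT}}R,\frac{\mathrm{ADV}}C\Big\}\le1+\int_1^\infty N(w)\,dw.\tag{13}$$

*2) The follower.* The follower gains at least the total gain of the advised slices. This is immediate unless the advice acts after the follower stops. In that case the follower has consumed at least $1$, consisting of advised slices and some quantity $q'$ of unadvised slices of price $K$. The advice then has at most $q'$ left, on which it gains at most $Kq'$.

*3) Comparison slice by slice.* Consider a slice with price $p$ and score $v>1$. Let $\bar v=\min\{v,\theta/R\}$, and let $I\subseteq[1,\bar v)$ be the set of $w$ for which plan $w$ takes it. Per unit of size, the slice contributes $|I|+(v-\bar v)$ to $\int_1^\infty N$. By step 2, we may credit it with expected gain
$$\int_I\frac{p}{Rw-1}\,dw+\lambda p\cdot\mathbf 1\{\text{advised}\}.$$
We show that the credit covers the contribution. Slices with $v\le1$ contribute nothing and can be ignored.

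If the slice is not advised, then $v=\bar v$ and $p=Rv-1\ge Rw-1$ on $I$. The integral alone suffices.

If it is advised, then $p=Cv-1\le K$. The integral falls short of the contribution by at most
$$(v-\bar v)+\int_1^{\bar v}\Big(1-\frac p{Rw-1}\Big)_+dw=p\,\big(g(v)-X(\bar v)\big).$$
It remains to check that $g(v)-X(\bar v)\le\lambda$. If $v\le\theta/R$, Lemma 2 and the second inequality of $(F_1)$ give
$$g(v)-X(v)\le Y(v)-X(v)\le Y(\theta/R)-X(\theta/R)\le\lambda .$$
If $v>\theta/R$, Lemma 2 and the first inequality of $(F_1)$ give
$$g(v)\le g(\theta/C)=X(\theta/C)\le1=\lambda+X(\bar v).$$

By Fubini's theorem, the expected value of the plan is at least the right side of (13). Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2(b)

Choose $W$ and the ramp as in Appendix I-D, now with $z=1$. Present the whole ramp, then one block at price $K$ with the advice at full rate, and then price $0$. This input does not depend on the algorithm's random choices.

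A schedule that idles until the block after the ramp earns $\theta-o(1)$. When $Z=X$, this schedule is the advice. So, for large $\kappa$, the algorithm must finish with $1+\mathbb E[\text{gain}]>W$.

The proof of (12) applies to the expected gain. The expected gain in a round is its price times the expected optional consumption. Hence $1+\mathbb E[\text{gain}]$ climbs from $w_{j-1}$ to $w_j-o(1)$ at prices at most $p_j$, for every $j$. By (11), the expected optional consumption exceeds $1$ for large $\kappa$, which is impossible. ∎
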